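# THE PRICE OF A HIDDEN FACTOR: MINIMAX PRECISION MATRIX ESTIMATION WITH A DIVERGING NUMBER OF FACTORS

Claude

*Autonomous unpublished manuscript*

KEYWORDS: Precision matrix estimation, hidden factors, signal-to-noise ratio, ridge regression, minimax rates.

## 1. INTRODUCTION

This paper determines how accurately an entry, or a quadratic form, of the precision matrix can be estimated when the number $K$ of hidden factors diverges. There are $p$ variables and $n$ observations, with $p/n\to\gamma$. The factors may be arbitrarily weak, and the idiosyncratic variances are unknown. For $\gamma>1$ we prove that the minimax error is

$$
\begin{cases}
n^{-1/2}\,\gamma^{K(1+o(1))}, & K/\log n\to0,\\
n^{-a+o(1)}, & K/\log n\to\kappa\in(0,\infty),\\
n^{-\frac2\pi\arctan(\gamma^{-1/4})+o(1)}, & K/\log n\to\infty,
\end{cases}
$$

where $a<1/2$ is an explicit ratio of elliptic integrals. At first, each hidden factor multiplies the unavoidable error by about $p/n$. The cost levels off at the scale of $\log n$ factors, and consistency is never lost. One convex program attains all three rates without knowing or estimating $K$.

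The question comes from Caner, Capponi, Stojnic and Dinh (CCSD hereafter; see also Caner et al. (2026)). They seek a dense precision matrix estimator that allows $p>n$ and $K\to\infty$ and does not estimate the factors. They single out the main diagonal as the central difficulty, and their bounds need the signal-to-noise ratio to dominate $K$. By their (A.81), their conditions also imply that the variance of each outcome explained by all the others tends to zero. This leaves open what can be done when the factors matter, and how $K$ really trades off against the signal.

We settle both questions for entries and quadratic forms. Consistency needs no condition on the signal-to-noise ratio. With equal idiosyncratic variances we also find the rate for every lower bound $\xi$ on that ratio. The cost of the factors disappears exactly when $\gamma\le1$ or $\xi\ge\sqrt\gamma$, a boundary that does not involve $K$.

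Three groups of papers are close to ours. The first estimates the factor structure. Fan et al. (2013) use pervasive factors, while Onatski (2012), Zhu (2019) and Fan et al. (2024) study weak ones. Our rates are driven by factors below the threshold $\sqrt\gamma$ of Baik et al. (2005), which principal components do not detect.

The second group treats functionals of an unstructured covariance matrix with $p>n$. It includes Verzelen and Gassiat (2018), Kong and Valiant (2018) and Hong et al. (2026). Closest is Lu (2026), who obtains optimal rates for linear functionals in dense regression through a contour integral of empirically calibrated resolvents. The second step of our estimator is a device of that kind, related also to Mestre (2008), and we claim no novelty for it. Our problem differs in two ways. The restriction is on the *number* of unusual eigenvalues, so their least favorable location has to be found. Also, both hypotheses in a lower bound must have at most $K$ factors.

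The third group exploits positivity. El Karoui (2008) fits a nonnegative spectral measure by convex programming. De Castro and Gamboa (2012) and Wu and Yang (2020) use squared polynomials to control measures with few atoms. We borrow both ideas. The new ingredients are a sharp extremal inequality for $K$ atoms (Lemma 3) and a pair of $K$-factor priors with exactly Gaussian posteriors.

We use the following notation. $C$ and $c$ are positive constants, $A'$ is the transpose, and $\|A\|_2$ is the spectral norm. For a random variable, $\|Z\|_{L^r}=(E|Z|^r)^{1/r}$. If $T$ is symmetric with orthonormal eigenpairs $(\theta_i,\phi_i)$, its spectral measure at a vector $b$ is $\sum_i(\phi_i'b)^2\delta_{\theta_i}$. The unit disc is $\mathbb D$, and wpa1 means with probability approaching one.

## 2. EXAMPLES

Let $\Theta$ be the precision matrix. Our target is $\vartheta=b'\Theta b$ for a given $b\neq0$.

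In nodewise regression, $b=e_j$ gives $\Theta_{jj}$, the reciprocal of the residual variance of outcome $j$. In network analysis, $b=e_i\pm e_j$ gives $\Theta_{ij}$ by polarization. In finance, the vector of ones gives the reciprocal of the minimum portfolio variance, and the vector of mean excess returns gives the squared maximum Sharpe Ratio.

## 3. MODEL

We observe
$$y_t=Af_t+\Sigma_U^{1/2}\tilde u_t,\qquad \Sigma_U=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2),\qquad t=1,\dots,n,$$
where $A$ is $p\times K$. Thus $\Sigma=AA'+\Sigma_U$ and $\Theta=\Sigma^{-1}$.

### 3.1. *Assumptions*

Fix $C_0>1$.

**ASSUMPTION 1:** *The vectors $(f_t,\tilde u_t)$ are iid. Their coordinates $Z$ are independent, have mean zero and variance one, and satisfy $Ee^{xZ}\le e^{C_0x^2/2}$ for all real $x$.*

**ASSUMPTION 2:** *$1/C_0\le\sigma_j^2\le C_0$ for all $j$, and $\|A\|_2\le C_0p$.*

**ASSUMPTION 3:** *$p/n\to\gamma\in(0,\infty)$, $K\to\infty$, $K^3/n\to0$, and $K/\log n\to\kappa\in[0,\infty]$.*

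Assumption 2 allows any mixture of pervasive and weak factors, and $A$ need not have full rank. The condition $K^3/n\to0$ is also imposed by CCSD.

Let $\mathcal P_K$ be the class of distributions satisfying Assumptions 1–2. For fixed $\xi\ge0$, let $\mathcal P_{K,\xi}$ be the subclass in which $\Sigma_U=\sigma^2I$ for an unknown $\sigma^2$ and every nonzero eigenvalue of $A'A/\sigma^2$ is at least $\xi$. Below, $\mathcal P$ denotes either class, with $\xi=0$ in the case of $\mathcal P_K$. For any sequence of nonzero vectors $b$, define
$$\mathcal L(\hat\vartheta)=\min\{1,|\hat\vartheta/\vartheta-1|\},\qquad R_n(\mathcal P)=\inf_{\hat\vartheta}\sup_{\mathcal P}E\mathcal L(\hat\vartheta).$$

### 3.2. *The Rate*

Dimension and signal enter through one number,
$$s=s(\gamma,\xi)=\begin{cases}\dfrac{\sqrt\gamma\,(1+\xi)}{\gamma+\xi},&\gamma>1\text{ and }\xi<\sqrt\gamma,\\[4pt]1,&\text{otherwise.}\end{cases}$$
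In the first case $s<1$, and $s(\gamma,0)=\gamma^{-1/2}$. For $0<\ell\le1$ put
$$\Phi_\ell(s)=\int_0^s\frac{dx}{\sqrt{x(x+\ell)(1+\ell x)}},\qquad E_\ell=\int_0^1\frac{dx}{\sqrt{x(1-x)(1-\ell^2x)}}.$$
As $\ell$ increases, $\Phi_\ell(1)$ falls from $\infty$ to $\pi/2$ and $E_\ell$ rises from $\pi$ to $\infty$. So for each $\kappa\in(0,\infty]$ there is a unique $\ell$ solving the first equation below, and we define $a$ by the second:
$$E_\ell=4\pi\kappa\,\Phi_\ell(1),\qquad a(s,\kappa)=\frac{\Phi_\ell(s)}{2\Phi_\ell(1)}.\tag{1}$$
The function $a$ is continuous and positive, with $a(1,\kappa)=1/2$ and $0<\partial a/\partial s\le1/(\pi s)$. Setting $\ell=1$, and letting $\ell\to0$, gives
$$a(s,\infty)=\frac2\pi\arctan\sqrt s,\qquad a(s,\kappa)=\frac12-2\kappa\log\frac1s+o(\kappa)\quad(\kappa\to0).\tag{2}$$
Finally, set
$$(\varrho_n,k_n)=\begin{cases}(n^{-1/2}s^{-2K},\ K),&\kappa=0,\\(n^{-a(s,\kappa)},\ \log n),&\kappa>0.\end{cases}$$

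## 4. THE ESTIMATOR

The estimator uses two small constants $\eta\ll\eta_0$. The first $\lceil\eta_0n\rceil$ observations form a pilot sample, and the rest form the main sample. For a sample $Y$ with $N$ rows and a diagonal $\Delta\succ0$, write
$$S=Y'Y/N,\qquad \hat v(\lambda)=N^{-1}\operatorname{tr}(Y\Delta^{-1}Y'/N+\lambda I)^{-1}.$$

*Step 1: penalty weights.* On the pilot sample, with $\Delta=I$, let $\hat P_i=i(S+iI)^{-1}$ and $\hat v_i=\hat v(i)$ for $i=1,2$. Define
$$\hat\theta_j=\frac{\hat v_1\hat P_{1,jj}}{1-\hat P_{1,jj}},\qquad \hat o_j=\frac{\hat v_1\hat P_{1,jj}-\hat v_2\hat P_{2,jj}}{\hat v_1-\hat v_2}-\hat P_{1,jj}\hat P_{2,jj},$$
and $H=\{j:\hat o_j>n^{-3/8}\text{ or }\hat\theta_j<1/\log n\}$. For $\mathcal P_K$, set $\Delta_{jj}=1/\hat\theta_j$ outside $H$ and $\Delta_{jj}=1/n$ on $H$. Variables strongly linked to the others are thus left almost unpenalized. For $\mathcal P_{K,\xi}$, set $\Delta=I/\operatorname{median}_j\hat\theta_j$.

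Let $T=\Theta^{1/2}\Delta\Theta^{1/2}$ and $\delta_n=n^{-1/80}$. Call an eigenvalue of $T$ *exceptional* if its distance from $\{0,1\}$ exceeds $\delta_n$.

**LEMMA 1:** *Under Assumptions 1–3, for every $r$, the following hold with probability $1-O(n^{-r})$, uniformly over $\mathcal P$. The eigenvalues of $T$ lie in $[n^{-C},1+\delta_n]$, all but $o(n)$ are within $\delta_n$ of one, and at most $K$ are exceptional. In $\mathcal P_{K,\xi}$, the exceptional ones are at most $(1+\delta_n)/(1+\xi)$.*

*Step 2: the ridge path.* Let $s_0=\sqrt{(1-2\eta_0)/\max(\gamma,1)}$ and define
$$\theta(\zeta)=\frac{s_0}{s_0-\zeta},\quad \mathcal Z=\{1\le|\zeta|\le3,\ \operatorname{Im}\zeta\ge\eta\},\quad \Lambda=\{|\lambda|\le\eta^{-2},\ \operatorname{Im}\lambda\ge\eta^2\}.$$
On the main sample, for each $\zeta\in\mathcal Z$, let $\hat\lambda$ minimize $|\hat v(\lambda)+\theta(\zeta)|$ over $\Lambda$, and put
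$$\hat g(\zeta)=\hat\lambda\,b'(S+\hat\lambda\Delta)^{-1}b.$$
For a measure $\nu$, write $g_\nu(\zeta)=\int(\theta-\theta(\zeta))^{-1}d\nu(\theta)$. From now on $\nu$ is the spectral measure of $T$ at $\Theta^{1/2}b$. Its total mass is $\vartheta$.

**LEMMA 2:** *Conditionally on a pilot sample in the event of Lemma 1, for every $r\ge1$,*
$$\Big\|\sup_{\mathcal Z}|\hat g-g_\nu|\Big\|_{L^r}\le C\vartheta n^{-1/2}.$$

*Step 3: a nonnegative fit.* Set
$$\hat\nu\in\operatorname*{argmin}_{\tilde\nu\ge0\text{ on }[0,2]}\ \sup_{\mathcal Z}|\hat g-g_{\tilde\nu}|,\qquad \hat\vartheta=\hat\nu([0,2]).\tag{3}$$

Remarks. 1. For $b=e_j$, block inversion gives $\hat g=\hat\lambda/(\hat\lambda\Delta_{jj}+\tilde\tau_j^2)$, where $\tilde\tau_j^2$ is statistic (12) of CCSD computed from nodewise ridge regression. We use that statistic along a path of complex penalties.

2. Problem (3) is convex. Replacing $[0,2]$, $\mathcal Z$ and $\Lambda$ by grids of mesh $1/n$ makes it a second-order cone program of polynomial size. The kernels are Lipschitz, so this adds only $O(1/n)$ to the error $\varepsilon$ in the proof of Theorem 1.

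## 5. UPPER BOUND

The exponent (1) solves an extremal problem. For a finite $\mathcal X\subset(-1,1)$, let
$$B_{\mathcal X}(x)=\prod_{x'\in\mathcal X}\frac{x-x'}{1-x'x}.$$
This function has modulus one on the unit circle.

**LEMMA 3:** *Let $0<s<1$, $0<\kappa\le\infty$ and $a=a(s,\kappa)$.*

*(i). Let $\mathcal E_n$ be finite subsets of a fixed compact interval in $(-1,0]$. Suppose $L_n\to\infty$ and $\limsup|\mathcal E_n|/L_n\le4\kappa$. Then there are $\mathcal X_n\subset\mathcal E_n$ with*
$$|B_{\mathcal X_n}|\le e^{-L_n}\text{ on }\mathcal E_n,\qquad |B_{\mathcal X_n}(s)|\ge e^{-(1-2a+o(1))L_n}.$$

*(ii). Let $\kappa<\infty$, let $\ell$ be as in (1), and let $L=m/(4\kappa)$. There are $m$-point sets $\mathcal X\subset[-\ell,0]$ such that, as $m\to\infty$,*
$$|B_{\mathcal X\setminus\{x\}}(x)|\ge e^{-L}\text{ for all }x\in\mathcal X,\qquad |B_{\mathcal X}(s)|=e^{-(1-2a+o(1))L}.$$

**THEOREM 1:** *Under Assumptions 1–3, for every $\epsilon>0$ there are $\eta_0,\eta$, depending only on $\epsilon$ and $\gamma$, such that estimator (3) satisfies, for every $r\ge1$ and all large $n$,*
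$$\sup_{b\ne0}\sup_{\mathcal P}\|\mathcal L(\hat\vartheta)\|_{L^r}\le\varrho_ne^{\epsilon k_n}.$$

Remark. The estimator uses neither $K$ nor $\xi$. It adapts to both through the constraint $\hat\nu\ge0$.

## 6. THE MINIMAX RATE

Our main theorem shows that no estimator does better.

**THEOREM 2:** *Under Assumptions 1–3, for $\mathcal P=\mathcal P_K$ and for $\mathcal P=\mathcal P_{K,\xi}$,*
$$R_n(\mathcal P)=\varrho_ne^{o(k_n)}.$$
*The lower bound already holds for Gaussian data with $\Sigma_U=I$ known and $\|A\|_2$ bounded.*

Remarks. 1. Taking $s=\gamma^{-1/2}$ gives the three rates in the Introduction. Unknown heteroskedasticity does not change them.

2. When $\gamma>1$ and $\xi<\sqrt\gamma$, any divergence of $K$, however slow, rules out root-$n$ estimation. For $K=o(\log n)$ the multiplier per factor is $(\gamma+\xi)^2/[\gamma(1+\xi)^2]$. It falls from $\gamma$ at $\xi=0$ to one at $\xi=\sqrt\gamma$.

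3. The minimax exponent shows no double descent. Over $\mathcal P_K$ with $\kappa>0$, it equals $1/2$ up to and including $\gamma=1$, and then decreases to zero as $\gamma\to\infty$.

4. The theorem concerns entries and quadratic forms, and says nothing about the stronger rowwise $l_2$ loss of CCSD. With unequal variances and a floor $\xi>0$, it only places the rate between those for $s(\gamma,0)$ and $s(\gamma,\xi)$. We have not optimized constants and make no claim about small samples.

### 6.1. *Uses of the Estimate*

**COROLLARY 1:** *Under Assumptions 1–3, form $\hat\Theta$ from (3) by polarization, and put $a(s,0)=1/2$. For every $\epsilon>0$ and suitable $\eta_0,\eta$, uniformly over $\mathcal P$,*
$$\max_{i,j}|\hat\Theta_{ij}-\Theta_{ij}|=O_p(n^{-a(s,\kappa)+\epsilon}).$$

**COROLLARY 2:** *Under Assumption 3, let $y_t\sim N(\mu,\Sigma)$ be iid, with $\Sigma$ as in $\mathcal P$ and $\mu$ unknown, $\mu'\Theta\mu\le1$. The minimax absolute error, truncated at one, for the squared maximum Sharpe Ratio $\mu'\Theta\mu$ is $\varrho_ne^{o(k_n)}$.*

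## APPENDIX A: PROOFS

We start with a deterministic equivalent. The argument is the standard leave-one-out one (Bai and Silverstein (2010)). We give it because $\|\Sigma\|_2$ is unbounded here.

Let $X$ have rows $x_t'=y_t'\Theta^{1/2}$, $t\le N$, where $p\asymp N\asymp n$, and let $W=X'X/N$. Suppose $T=\Theta^{1/2}\Delta\Theta^{1/2}$ is nonrandom, with eigenvalues in $[N^{-C},C]$, all but $o(N)$ of which exceed $c$. Put $R=(W+\lambda T)^{-1}$, so that
$$(S+\lambda\Delta)^{-1}=\Theta^{1/2}R\Theta^{1/2}.$$
Also put $\bar v=E\hat v(\lambda)$ and $\lambda^*(v)=1/v-N^{-1}\operatorname{tr}(T+v)^{-1}$.

**LEMMA A.1:** *Let $\lambda$ range over a compact subset of $\mathbb C\setminus(-\infty,0]$. Then $|\bar v|\le C$, $|\theta+\bar v|\ge c$ for $\theta\ge0$, and $|\lambda-\lambda^*(\bar v)|\le CN^{-1/2}$. For unit vectors $e,\tilde e$ and every $r$,*
$$\Big\|\sup_\lambda|e'[\lambda R-(T+\bar v)^{-1}]\tilde e|\Big\|_{L^r}+\Big\|\sup_\lambda|\hat v-\bar v|\Big\|_{L^r}\le CN^{-1/2}.$$

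**Proof of Lemma A.1.** We use two known facts. An $N\times d$ matrix with iid isotropic sub-Gaussian rows has singular values in $\sqrt N\pm(C\sqrt d+x)$ with probability at least $1-2e^{-cx^2}$ (Vershynin (2012), Theorem 5.39). Also $\|x_t'Mx_t-\operatorname{tr}M\|_{L^r}\le C\|M\|_F$ (Rudelson and Vershynin (2013)). Both apply because $x_t$ is the image of $(f_t,\tilde u_t)$ under a matrix with orthonormal rows.

*Step 1.* Let $P$ project on the $o(N)$ small eigenvalues of $T$. With probability $1-Ce^{-cN}$, we have $\|W\|_2\le C$ and $\|XPz\|_2\ge\sqrt N\|Pz\|_2/2$ for all $z$. Then
$$\|Pz\|_2\le2\|Xz\|_2/\sqrt N+C\|(I-P)z\|_2,$$
so $W+T\succeq cI$. Since $|x+\lambda x'|\ge c(x+x')$ for $x,x'\ge0$, we get $\|R\|_2\le C$ on this event and $\|R\|_2\le N^C$ always. So $\|R\|_2$ has bounded moments. The same holds for $R_t$, which omits observation $t$.

On this event, all but $o(N)$ eigenvalues $l_i$ of $XT^{-1}X'/N$ are bounded. The numbers $1/(l_i+\lambda)$ are bounded and lie in the convex cone spanned by $1$ and $1/\lambda$, whose angle is at most $\pi-c$. This gives the bounds on $|\bar v|$ and $|\theta+\bar v|$.

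*Step 2.* We have $R=R_t-\beta_tR_tx_tx_t'R_t/N$, where
$$\beta_t=(1+x_t'R_tx_t/N)^{-1}=\lambda[(XT^{-1}X'/N+\lambda)^{-1}]_{tt}.$$
Hence $|\beta_t|\le C$, $E\beta_t=\lambda\bar v$ and $\|e'(R-R_t)\tilde e\|_{L^r}\le C/N$. By Burkholder's inequality, $e'R\tilde e$ and $e'R_1\tilde e$ are within $CN^{-1/2}$ of their means in $L^r$. By averaging, so are $N^{-1}\operatorname{tr}R_1$ and
$$\lambda\hat v=1-p/N+\lambda N^{-1}\operatorname{tr}(TR).\tag{A.1}$$
The quadratic form inequality gives the same for $1/\beta_1$. It then holds for $\beta_1$, since $|\beta_1-\tilde\beta_1|\le C|1/\beta_1-1/\tilde\beta_1|$ for an independent copy $\tilde\beta_1$.

*Step 3.* Taking bilinear forms, we obtain in spectral norm
$$E(WR)=E(\beta_1x_1x_1'R_1)=\lambda\bar v\,ER+O(N^{-1/2}).$$
Since $I=WR+\lambda TR$, this gives $\lambda ER=(T+\bar v)^{-1}+O(N^{-1/2})$. Substitution in (A.1) gives the bound on $\lambda-\lambda^*(\bar v)$. Finally, the errors are holomorphic in $\lambda$. The pointwise bounds on a slightly larger compact set and the mean value inequality give the suprema. **Q.E.D.**

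**Proof of Lemma 1.** Apply Lemma A.1 to the pilot sample with $T=\Theta$. Let $v_i=\bar v(i)$ and $P_i=\varphi_i(\Theta)$, where $\varphi_i(\theta)=\theta/(\theta+v_i)$. Then $v_i\in[c,C]$, and
$$v_1-v_2=N^{-1}E\sum_k[(l_k+1)(l_k+2)]^{-1}\ge c.$$
With probability $1-O(n^{-r})$, all $\hat P_{i,jj}$ and $\hat v_i$ are within $n^{-2/5}$ of $P_{i,jj}$ and $v_i$. Work on this event.

Since $(v_1P_1-v_2P_2)/(v_1-v_2)=P_1P_2$, the statistic $\hat o_j$ is within $Cn^{-2/5}$ of the covariance of $\varphi_1$ and $\varphi_2$ under the spectral measure of $\Theta$ at $e_j$. That measure has mean $\Theta_{jj}$ and variance $O_j=\sum_{i\ne j}\Theta_{ij}^2$. Both $\varphi_i'$ lie in $[c,C]$ on $[0,C_0]$, so the covariance lies between $cO_j$ and $CO_j$. Therefore
$$\hat o_j\le n^{-3/8}\ \Longrightarrow\ O_j\le Cn^{-3/8}\text{ and }|\hat\theta_j-\Theta_{jj}|\le Cn^{-3/16},$$
while $\hat o_j>n^{-3/8}$ implies $O_j\ge cn^{-3/8}$.

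Write $\Theta=\Sigma_U^{-1}-M$, with $0\preceq M\preceq C_0I$ of rank at most $K$. Then $\sum_jO_j\le CK$ and $\sum_jM_{jj}\le CK$. An index that enters $H$ only through $\hat\theta_j<1/\log n$ has $M_{jj}\ge c$. Hence $|H|\le CKn^{3/8}=o(n)$.

Let $H_1=\{j\notin H:M_{jj}>n^{-1/72}\}$, so that $|H_1|\le CKn^{1/72}$. The off-diagonal entries of $\Theta$ in the rows and columns of $H_1$ have Frobenius norm at most $C(|H_1|n^{-3/8})^{1/2}\le Cn^{-1/72}$.

The matrix $\Delta^{1/2}\Theta\Delta^{1/2}$ has the same eigenvalues as $T$, and $1/n\le\Delta_{jj}\le\log n$. Set its rows and columns in $H$ to zero, together with the off-diagonal entries just described. This changes it by $O(n^{-1/72}\log n)$ in norm. Moreover, $\Delta_{jj}\Theta_{jj}$ on $H_1$, and $\Delta_{jj}/\sigma_j^2$ outside $H\cup H_1$, equal $1+O(n^{-1/72}\log n)$. So the matrix is within $\delta_n$ of $0_H\oplus(I-\tilde M)$, with $\tilde M\succeq0$ of rank at most $K$. Weyl's inequality and $\Theta\succeq n^{-C}I$ prove the claim for $\mathcal P_K$.

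For $\mathcal P_{K,\xi}$, the same bounds show that the median is $\sigma^{-2}+O(n^{-1/72})$, and the claim follows. **Q.E.D.**

**Proof of Lemma 2.** Let $v=-\theta(\zeta)$, so that $\operatorname{Im}v\le-s_0\eta/16$. Define $\Upsilon(v)=N^{-1}\sum_i|v|^2/|\theta_i+v|^2$, summing over the eigenvalues of $T$. Since $|v|/|1+v|=s_0/|\zeta|$, Lemma 1 gives
$$\Upsilon(v)\le s_0^2p/N+o(1)\le1-\eta_0.$$
Also
$$\operatorname{Im}\lambda^*(v)=-\operatorname{Im}v\,|v|^{-2}(1-\Upsilon(v)).\tag{A.2}$$
Thus $\lambda=\lambda^*(v)$ has $\operatorname{Im}\lambda\ge\eta_0\eta$ and $|\lambda|\le C/\eta$. It lies in $\Lambda$ when $\eta$ is small.

For $\bar v=\bar v(\lambda)$ we have $\operatorname{Im}\bar v<0$ and, by Lemma A.1, $\operatorname{Im}\lambda^*(\bar v)>0$. So $\Upsilon(\bar v)<1$ by (A.2). Now
$$\lambda^*(\bar v)-\lambda^*(v)=\frac{v-\bar v}{v\bar v}\Big[1-\frac1N\sum_i\frac{v\bar v}{(\theta_i+v)(\theta_i+\bar v)}\Big].$$
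By Cauchy–Schwarz the bracket has modulus at least $1-\sqrt{1-\eta_0}$. Hence $|\bar v(\lambda)-v|\le CN^{-1/2}$. The definition of $\hat\lambda$ then gives
$$|\bar v(\hat\lambda)-v|\le2\sup_\Lambda|\hat v-\bar v|+CN^{-1/2}.$$
Lemma A.1 with $e=\tilde e=\Theta^{1/2}b/\sqrt\vartheta$ finishes the proof. **Q.E.D.**

**Proof of Theorem 1.** The loss is bounded, so we may condition on the event of Lemma 1. Scale $b$ so that $\vartheta=1$, and put
$$\varepsilon=n^{-1/2}+\sup_{\mathcal Z}|\hat g-g_\nu|,\qquad \chi=\hat\nu-\nu.$$
By Lemma 2, $\|\varepsilon\|_{L^r}=O(n^{-1/2})$, and we may assume $\varepsilon\le1$. By (3), $|g_\chi|\le2\varepsilon$ on $\mathcal Z$ and on its complex conjugate. Below, constants may depend on $\gamma$ and $\eta_0$ but not on $\eta$. The imaginary part of $g_{\hat\nu}(2i)$ shows that $\hat\nu$ has mass at most $C$. Hence $|g_\chi(\zeta)|\le C/|\operatorname{Im}\zeta|$ on the unit circle.

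The inverse of $\theta(\cdot)$ is $x(\theta)=s_0(1-1/\theta)$. It maps $[0,2]$ to $[-\infty,s_0/2]$. Set
$$\rho=s_0(1-\eta_0)\min(\xi,\sqrt\gamma),\qquad w(x)=\frac{x+\rho}{1+\rho x},\qquad s_1=w(s_0).$$
For large $n$, exceptional eigenvalues have $x(\theta)\le-\rho$. Also $\rho\le1-\eta_0$, and $s_1\to s$ uniformly in $\xi$ as $\eta_0\to0$.

*Step 1: a certificate inequality.* Let $\tilde h$ be holomorphic near $\overline{\mathbb D}$, with $\tilde h(s_0)=1$ and $\tilde h(\pm1)=0$. Since
$$\frac{s_0}{(s_0-\zeta)^2(\theta-\theta(\zeta))}=\frac1{\zeta-s_0}-\frac1{\zeta-x(\theta)},$$
Cauchy's formula gives
$$\hat\vartheta-1=\int_{|x(\theta)|<1}\tilde h(x(\theta))\,d\chi(\theta)+\frac1{2\pi i}\oint_{|\zeta|=1}\frac{s_0\tilde h(\zeta)g_\chi(\zeta)}{(s_0-\zeta)^2}d\zeta.$$
Let $h$ satisfy the same conditions and be real on the real axis. Apply the identity to $h^2$ and to $h^2(2x/s_0-1)$. On $(-1,s_0/2]$ the first is nonnegative and the second is nonpositive. Because $\hat\nu\ge0$, its contribution to the first integral can be dropped, giving a lower and an upper bound on $\hat\vartheta-1$. Thus
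$$|\hat\vartheta-1|\le C\max_{\theta\in\operatorname{supp}\nu,\ |x(\theta)|<1}h(x(\theta))^2+C\int_{|\zeta|=1}|h|^2|g_\chi|\,|d\zeta|.\tag{A.3}$$

Let $D(x)=x(1-x^2)/[s_0(1-s_0^2)]$ and $C_1=2/[s_0(1-s_0^2)]$. Then $|D|\le C_1$ on $\overline{\mathbb D}$ and $|D(\zeta)|=C_1|\operatorname{Im}\zeta|$ on the circle. Also $|D|\le C_1\eta$ on $[-1,-1+\eta]\cup[-\eta,\eta]$. Fix a small $\epsilon_1>0$ and put $q=\lceil\epsilon_1k_n\rceil$. We call the parts of the circle with $|\operatorname{Im}\zeta|<\eta$ the short arcs.

*Step 2: $\kappa>0$.* Let $\mathcal E_n$ consist of the points $w(x(\theta))$ with $\theta$ exceptional and $x(\theta)\ge-1+\eta$. Apply Lemma 3(i) at $s_1$ with $L_n=\frac14\log n$, and write $B=B_{\mathcal X_n}$. Then $B^2\le n^{-1/2}$ on $\mathcal E_n$, and $B(s_1)^{-2}\le n^{1/2-a(s_1,\kappa)+o(1)}$. The $o(1)$ is uniform, because the lemma covers every sequence $\mathcal E_n$.

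Take $h(x)=D(x)^qB(w(x))/B(s_1)$. Choose $\eta$ so small that $(C_1\eta)^{2q-1}\le1/n$ for large $n$. The factor $D^q$ then controls the short arcs and the atoms with $x(\theta)$ within $\eta$ of $-1$ or $0$. All other atoms in (A.3) correspond to $\mathcal E_n$, and $|g_\chi|\le2\varepsilon$ on the rest of the circle. Hence
$$|\hat\vartheta-1|\le C\,C_1^{2q}\,n^{1/2-a(s_1,\kappa)+o(1)}\varepsilon.\tag{A.4}$$

*Step 3: $\kappa=0$.* Here we need a better bound on the short arcs. Let $\theta_i$ be the exceptional eigenvalues, and let
$$\Pi(\theta)=[\theta(1-\theta)]^{40}\prod_i(\theta-\theta_i),$$
which has degree $d\le K+80$. By Lemma 1, $\int\Pi^2d\nu\le C^K/n$.

Put $\theta_*=\theta(2i)$ and $\phi(\theta)=\Pi(\theta)^2/[(\theta-\theta_*)(\theta-\bar\theta_*)]^{d+1}$. This function vanishes at infinity. On $[0,2]$ it therefore equals its Cauchy integral over small fixed circles around $\theta_*$ and $\bar\theta_*$, which lie in $\theta(\mathcal Z)$ and its conjugate. So $|\int\phi\,d\chi|\le C^K\varepsilon$. Since $\hat\nu\ge0$, it follows that $\int\Pi^2d|\chi|\le C^K\varepsilon$.

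For nonreal $z$,
$$\Pi(z)^2\int\frac{d\chi(\theta)}{\theta-z}=\tilde\Pi(z)+\int\frac{\Pi(\theta)^2d\chi(\theta)}{\theta-z},$$
where $\tilde\Pi$ is a polynomial of degree below $2d$. On the circle around $\theta_*$ we have $|\tilde\Pi|\le C^K\varepsilon$. Cauchy's estimates for its coefficients extend this to any bounded set. Therefore
$$|\Pi(\theta(\zeta))|^2|g_\chi(\zeta)|\le C^K\varepsilon/|\operatorname{Im}\zeta|,\qquad|\zeta|=1.\tag{A.5}$$

Now take
$$h(x)=D(x)^q\prod_{i:\ x(\theta_i)\ge-1-\eta_0}\frac{w(x)-w_i}{s_1-w_i},\qquad w_i=w(x(\theta_i))\le0.$$
On $\overline{\mathbb D}$ each factor has modulus at most $(1+|w_i|)/(s_1+|w_i|)\le1/s_1$. On the circle it is also at most $C|\theta(\zeta)-\theta_i|$, while the remaining factors of $\Pi(\theta(\zeta))$ are bounded away from zero. So $|h|\le C^K|D|^q|\Pi(\theta(\zeta))|$ there.

By (A.5), the short arcs contribute at most $C^K(C_1\eta)^{2q-1}\varepsilon$ to (A.3), which is at most $\varepsilon$ for small $\eta$. The function $h$ vanishes at the exceptional atoms in (A.3). At the other atoms, $h^2\le(C\delta_n)^{2q}s_1^{-2K}\le s_1^{-2K}\varepsilon$, because $q\to\infty$. Hence
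$$|\hat\vartheta-1|\le C\,C_1^{2q}s_1^{-2K}\varepsilon.\tag{A.6}$$

Choose $\eta_0$, then $\epsilon_1$, then $\eta$ small. The theorem follows from (A.4) and (A.6). **Q.E.D.**

**Proof of Theorem 2.** Theorem 1 gives the upper bound. Since $\mathcal P_{K,0}\subset\mathcal P_K$, we need the lower bound only for $\mathcal P_{K,\xi}$.

If $s=1$, compare the Gaussian laws with $\Sigma=I+xbb'/b'b$, for $x=1+\xi$ and $x=1+\xi+n^{-1/2}$. Their $n$-sample Kullback–Leibler divergence is bounded, so $R_n\ge cn^{-1/2}$.

Now let $\gamma>1$ and fix $\xi'\in(\xi,\sqrt\gamma)$. In this proof $s_0=\gamma^{-1/2}$, $\rho=s_0\xi'$ and $w(x)=(x+\rho)/(1+\rho x)$. Then $s':=w(s_0)=s(\gamma,\xi')$.

If $\kappa>0$, fix $\kappa'\in(0,\kappa)$ and let $K'=\lfloor\kappa'\log n\rfloor$. If $\kappa=0$, fix a small $\kappa'>0$ and let $K'=K$. Put $m=2K'$ and $L=m/(4\kappa')$. For large $n$, $K'\le K$ and $L\le\frac12\log n$.

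*Step 1: a rational function.* Let $x_1<\dots<x_m$ be the preimages under $w$ of the points in Lemma 3(ii) for $\kappa'$. They lie in a fixed compact subset of $(-1,-\rho]$. Let $B=B_{\{x_1,\dots,x_m\}}$. The quantity $|x-x'|/|1-x'x|$ is invariant under $w$, so
$$|B'(x_j)|\ge e^{-L},\qquad |B(s_0)|=e^{-(1-2a(s',\kappa')+o(1))L}.$$

Let $z(x)=1+\gamma-\sqrt\gamma(x+1/x)$. It maps the unit circle to the Marchenko–Pastur support $[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$, and $z(s_0)=0$. With $\xi_j=-\sqrt\gamma x_j\in[\xi',\sqrt\gamma-c]$, we have
$$z_j:=z(x_j)=(1+\xi_j)(1+\gamma/\xi_j).$$
Define
$$\Psi(z(x))=\frac{1/B(x)-B(x)}{1/x-x}.$$
The right side is invariant under $x\mapsto1/x$, regular at $\pm1$, and zero at $x=0$. Hence
$$\Psi(z)=\sum_j\frac{r_j}{z-z_j},\qquad r_j=\frac{\sqrt\gamma}{x_jB'(x_j)}.$$
The $r_j$ alternate in sign, and $|r_j|\le Ce^L$. Let $\mathcal J_+$ and $\mathcal J_-$ index the positive and the negative ones. Each set has $K'$ elements.

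Fix a small $\epsilon>0$. Choose a circle of radius just below one that encloses $s_0$ and all $x_j$, and on which every factor of $B$ has modulus at least $e^{-\epsilon}$. Its image under $z$ is an ellipse, and $0$ and all $z_j$ lie outside it. Let $J$ be a compact interval inside the ellipse whose interior contains the Marchenko–Pastur support. By the maximum principle and Cauchy's estimate, $|\Psi|+|\Psi'|\le Ce^{\epsilon m}$ on $J$.

Put $t_n=n^{-1/2}e^{-\epsilon m}$, $c_j=t_nz_j|r_j|$, and
$$\psi_\pm(l)=\sum_{j\in\mathcal J_\pm}c_j\Big(\frac1{z_j-l}-\frac1{z_j}\Big),\qquad \psi(l)=\psi_-(l)-\psi_+(l)=t_nl\,\Psi(l).$$
Then $\sum_jc_j\le Cme^{-\epsilon m}\to0$. With $\varrho_n^*=t_n/|B(s_0)|$,
$$\psi_\pm(0)=0,\qquad \sup_J(|\psi|+|\psi'|)\le Cn^{-1/2},\qquad |\psi'(0)|\ge c\varrho_n^*.\tag{A.7}$$
For small $\epsilon$, we have $\sqrt n\varrho_n^*\to\infty$ and $\varrho_n^*\to0$.

*Step 2: two joint laws.* For $Y\in\mathbb R^{n\times p}$, let $S=Y'Y/n$. Let $\mathcal G$ be the event that all eigenvalues $l_1>\dots>l_n$ of $YY'/n$ lie in $J$. Let $\mathbb Q_\pm$ be the law of $Y$, $u\in\mathbb R^p$ and $d_j\in\mathbb R^p$, $j\in\mathcal J_\pm$, with density proportional to
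$$1_{\mathcal G}\exp\Big\{-\frac n2\Big[\operatorname{tr}S+u'u+\sum_{j\in\mathcal J_\pm}\Big(\frac{c_j}{z_j}u'u+d_j'(z_j-S)d_j-2\sqrt{c_j}\,d_j'u\Big)\Big]\Big\}.$$
Put $\Theta=I-\sum_{\mathcal J_\pm}d_jd_j'$ and $N_j=(z_j-S)^{-1}$. Completing squares gives three facts.

(a) Given $u$ and the $d_j$, if $\Theta\succ0$, then $Y$ is an iid $N(0,\Theta^{-1})$ sample conditioned on $\mathcal G$.

(b) Given $(Y,u)$, the $d_j$ are independent $N(\sqrt{c_j}N_ju,\,N_j/n)$.

(c) The marginal law $Q_\pm$ of $(Y,u)$ has density proportional to
$$1_{\mathcal G}\,e^{-\frac n2\operatorname{tr}S}\prod_{j\in\mathcal J_\pm}\det(z_j-S)^{-1/2}\,\exp\Big\{-\frac n2u'(I-\psi_\pm(S))u\Big\}.$$
In particular, $u\mid Y\sim N(0,(I-\psi_\pm(S))^{-1}/n)$, and $u'u\to\gamma$ in probability.

*Step 3: the two marginals overlap.* For standard Gaussian $Y$, the eigenvalue density is proportional to $\prod_{i<k}(l_i-l_k)\prod_il_i^{(p-n-1)/2}e^{-nl_i/2}$ (Muirhead (1982)). Restrict it to $J^n$ and multiply by $\exp\sum_i\phi(l_i)$, where $|\phi'|+|\phi''|\le Cm$ on $J$. The domain is convex, and the Hessian of the negative log density is at least $cnI$.

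Under such a Hessian bound, every smooth $F$ has $\operatorname{Var}F\le E\|\nabla F\|_2^2/(cn)$ (Brascamp and Lieb (1976)). Hence
$$\operatorname{Var}\sum_if(l_i)\le C\sup_J|f'|^2.\tag{A.8}$$

Up to a constant, $\log(dQ_-/dQ_+)$ equals
$$Z=\sum_if(l_i)+\frac n2u'\psi(S)u,\qquad f(l)=\frac12\sum_j\operatorname{sign}(r_j)\log(z_j-l).$$
The $z_j$ are monotone in $j$ and the signs alternate, so $|f'|\le C$ on $J$.

For $\alpha\in[0,1]$, let $dQ_\alpha\propto e^{\alpha Z}dQ_+$ and $\psi_\alpha=\psi_++\alpha\psi$. The eigenvalue law under $Q_\alpha$ is of the form covered by (A.8). Given $Y$, the variable $Z$ has
$$\text{mean }\sum_i\Big[f+\frac{\psi}{2(1-\psi_\alpha)}\Big](l_i),\qquad\text{variance }\frac12\sum_i\Big[\frac{\psi}{1-\psi_\alpha}\Big]^2(l_i).$$
By (A.7) and (A.8), $\operatorname{Var}_{Q_\alpha}Z\le C$. So $\log E_{Q_+}e^{\alpha Z}$ has second derivative at most $C$ on $[0,1]$, which gives
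$$\int\sqrt{dQ_+dQ_-}\ge e^{-C/8}.\tag{A.9}$$

*Step 4: the parameters belong to the class.* Let $Y$ be standard Gaussian, and let $z=(1+x)(1+\gamma/x)$ with $0<x<\sqrt\gamma$. The Marchenko–Pastur law and the convergence of the extreme eigenvalues (Bai and Silverstein (2010)) give $P(\mathcal G)\to1$ and, locally uniformly in $x$,
$$\frac1n\operatorname{tr}(z-YY'/n)^{-1}\to\frac x{x+\gamma},\qquad\frac1n\operatorname{tr}(z-S)^{-1}\to\frac x{1+x}.\tag{A.10}$$

The eigenvalue law under $Q_\pm$ is a tilt by some $\phi$ as in Step 3. Along the tilts $\alpha\phi$, the derivative of $E\operatorname{tr}N_j$ is a covariance, which is $O(m)$ by (A.8). Its variance is $O(1)$. So under $Q_\pm$,
$$\max_j|n^{-1}\operatorname{tr}N_j-\xi_j/(1+\xi_j)|=o_p(1).$$

In (b), the squared norms of the means sum to $o_p(1)$. The Gram matrix of the centered $d_j$ is within $O_p(m/\sqrt n)$ of $\operatorname{diag}(n^{-1}\operatorname{tr}N_j)$. Thus $\Theta$ has $K'$ eigenvalues $1/(1+\xi_j)+o_p(1)$, uniformly in $j$, and the others equal one. Consequently, wpa1,
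$$\Theta^{-1}=I+AA',\quad\operatorname{rank}A=K',\quad\text{with nonzero eigenvalues of }AA'\text{ in }[\xi,\sqrt\gamma].\tag{A.11}$$

Next, $P_\Theta(\mathcal G)\to1$ uniformly over (A.11). Indeed, $YY'/n$ has the law of $W_0+Z_1\Xi Z_1'/n$. Here $nW_0$ is white Wishart with $p-K'$ degrees of freedom, $Z_1$ is an independent $n\times K'$ standard Gaussian matrix, and $0\prec\Xi\preceq(1+\sqrt\gamma)I$. The spectrum of $W_0$ is interior to $J$ wpa1, which handles the lower endpoint. At $z=\max J$, (A.10) and $K'=o(\sqrt n)$ show that $Z_1'(z-W_0)^{-1}Z_1/n$ is within $o_p(1)$ of $c'I$ in norm, with $c'<1/(1+\sqrt\gamma)$. By the Schur complement, $YY'/n\prec zI$ wpa1.

*Step 5: the targets are separated.* By (b), under $\mathbb Q_\pm$,
$$u'\Theta u=\vartheta_\pm+o_p(n^{-1/2}),\qquad \vartheta_\pm=u'u-\sum_{j\in\mathcal J_\pm}c_j(u'N_ju)^2.$$
Both $\vartheta_+$ and $\vartheta_-$ are functions of $(Y,u)$. Let $\nu_u$ be the spectral measure of $S$ at $u$. Then
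$$\vartheta_+-\vartheta_-=\iint\frac{\psi(l)-\psi(l')}{l-l'}\,d\nu_u(l)\,d\nu_u(l'),$$
where the ratio means $\psi'(l)$ on the diagonal. By (A.7) this equals $\nu_u(\{0\})^2\psi'(0)+O_p(n^{-1/2})$. By (c), $n\nu_u(\{0\})$ is chi-square with $p-n$ degrees of freedom. So $|\vartheta_+-\vartheta_-|\ge c\varrho_n^*$ wpa1 under both laws.

*Step 6: conclusion.* Suppose that an estimator $\hat\vartheta$ has maximal risk $o(\varrho_n^*)$ along a subsequence. Let $O_u$ be an orthogonal matrix taking $b/\|b\|_2$ to $u/\|u\|_2$, and put $\tilde\vartheta=\hat\vartheta(YO_u)\,u'u/b'b$.

The set (A.11) is rotation invariant. By (a), Step 4 and Markov's inequality, $\tilde\vartheta=u'\Theta u+o_p(\varrho_n^*)$ under $\mathbb Q_\pm$. By Step 5, the event $\{|\tilde\vartheta-\vartheta_+|<|\tilde\vartheta-\vartheta_-|\}$ then has probability tending to one under $Q_+$ and to zero under $Q_-$. This contradicts (A.9). Therefore
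$$R_n\ge c\varrho_n^*=cn^{-1/2}\exp\{(1-2a(s',\kappa')+o(1))L-\epsilon m\}.$$
Let $\epsilon\to0$, then $\kappa'\to\kappa$ and $\xi'\to\xi$. When $\kappa>0$, use $L\sim\frac12\log n$. When $\kappa=0$, use $L=K/(2\kappa')$ and (2). **Q.E.D.**

**Proof of Corollary 1.** The vectors $e_j$ and $e_i\pm e_j$, $i\ne j$, have $b'\Theta b\le2C_0$. Apply Theorem 1 with large $r$, Markov's inequality and a union bound. **Q.E.D.**

**Proof of Corollary 2.** The two half-sample means $\bar y_1,\bar y_2$ are independent of $n-2$ orthonormal contrasts, which are iid $N(0,\Sigma)$. Apply (3) to the contrasts with $b=(\bar y_1\pm\bar y_2)/2$, and take the difference. Since $Eb'\Theta b\le C$, this estimates $\bar y_1'\Theta\bar y_2$ at the rate of Theorem 1. That variable has mean $\mu'\Theta\mu$ and variance $O(1/n)$. For the lower bound, fix $\mu=e_1$ in the proof of Theorem 2, where $cI\preceq\Theta\preceq I$. **Q.E.D.**

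## APPENDIX B

This appendix proves Lemma 3. Let $G(x,x')=\log|(1-\bar x'x)/(x-x')|$ be the Green kernel of $\mathbb D$, and let $U^\sigma=\int G(\cdot,x')d\sigma(x')$. We use three standard facts (Saff and Totik (1997), Chapter II).

- If a finite, compactly supported measure has $U^\sigma\le1$ on its support, then $U^\sigma\le1$ on $\mathbb D$.
- A compact interval carries a unique probability measure of least Green energy. Its potential is constant on the interval.
- For a compact interval and a point $s$ outside it, $G(\cdot,s)=\Gamma+U^\beta$. Here $\Gamma$ is the Green function of the slit disc with pole $s$, extended by zero, and $\beta$ is the harmonic measure from $s$ restricted to the interval.

Let $\kappa<\infty$. The Schwarz–Christoffel integral $\Phi_\ell$ maps the upper half-plane onto a rectangle. Inversion in the unit circle swaps $0$ with $\infty$ and $-\ell$ with $-1/\ell$, so it corresponds to reflection in a midline. The upper half-disc therefore maps onto a rectangle with sides $\Phi_\ell(1)$ and $E_\ell$.

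Gluing the two half-discs identifies $\mathbb D\setminus[-\ell,0]$ with a cylinder. Its angle is $\varphi\in\mathbb R/2\pi\mathbb Z$ and its height is $y\in(0,V)$, where
$$V=\pi\Phi_\ell(1)/E_\ell=1/(4\kappa).$$
The slit is $y=0$, the segment $(-1,-\ell)$ is $\varphi=\pi$, and $s$ is the point $\varphi=0$, $y=2aV$. The equilibrium measure $\sigma_\ell$ of the slit is $d\varphi/2\pi$. Its potential is $V-y$ and its energy is $V$.

**LEMMA B.1:** *Let $\sigma\ge0$ have compact support in $(-1,0]$, mass at most $4\kappa$, and $U^\sigma\le1$. Then $U^\sigma(s)\le1-2a(s,\kappa)$.*

**Proof of Lemma B.1.** First let $\kappa<\infty$, and take $\Gamma,\beta$ for the slit $[-\ell,0]$. Then $\beta$ has density $\Gamma_y(\varphi,0)/2\pi$ and mass $1-2a$.

For $0<\varphi_0<\pi$, the difference $\Gamma(\varphi,y)-\Gamma(2\varphi_0-\varphi,y)$ is superharmonic on $\varphi_0-\pi<\varphi<\varphi_0$ and vanishes on the boundary. It is therefore nonnegative. Hence $\Gamma$, which is even in $\varphi$, is smallest at $\varphi=\pi$ for each $y$.

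Put $\lambda_0=\Gamma_y(\pi,0)\ge0$. Minimality at $\pi$ has two consequences. First, $\beta_0=\beta-\lambda_0\sigma_\ell$ is a nonnegative measure. Second, $\Gamma_{yy}=-\Gamma_{\varphi\varphi}\le0$ along $\varphi=\pi$, so $\Gamma\le\lambda_0y$ there. Thus, on all of $(-1,0]$,
$$G(\cdot,s)=\Gamma+\lambda_0(V-y)+U^{\beta_0}\le\lambda_0V+U^{\beta_0}.$$
Integrate against $\sigma$, whose mass is at most $1/V$:
$$U^\sigma(s)\le\lambda_0+\int U^\sigma d\beta_0\le\lambda_0+(1-2a-\lambda_0)=1-2a.$$
For $\kappa=\infty$, apply this to all large finite $\kappa$ and take the limit. **Q.E.D.**

**Proof of Lemma 3.** Suppose $L\to\infty$, and that sets $\mathcal X$ in a fixed compact interval of $(-1,0]$ satisfy
$$\sum_{x'\in\mathcal X\setminus\{x\}}G(x,x')\le L\quad\text{for all }x\in\mathcal X.\tag{B.1}$$
Since $G\ge c$ on the interval, the measures $L^{-1}\sum_{x\in\mathcal X}\delta_x$ have bounded mass. Let $\sigma$ be a weak subsequential limit. Each point $x$ of its support is a limit of points of $\mathcal X$, so (B.1) gives $\int\min\{G(x,\cdot),M\}d\sigma\le1$ for every $M$. Hence $U^\sigma\le1$ on the support, and so on $\mathbb D$. Along the same subsequence,
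$$-L^{-1}\log|B_{\mathcal X}(s)|\to U^\sigma(s).$$

(i). Choose $\mathcal X_n\subset\mathcal E_n$ to minimize
$$\frac12\sum_{x\ne x'\in\mathcal X}G(x,x')-L_n|\mathcal X|.$$
Adding a point cannot lower this quantity, so $|B_{\mathcal X_n}|\le e^{-L_n}$ on $\mathcal E_n$. Removing a point cannot lower it either, so (B.1) holds. Every limit $\sigma$ has mass at most $4\kappa$, and Lemma B.1 gives the claim.

(ii). Choose $m$ points of $[-\ell,0]$ that minimize $\sum_{x\ne x'}G(x,x')$. Each point minimizes the potential of the others over the slit. Averaging that potential against $\sigma_\ell$ bounds the minimum by $(m-1)V\le L$. This is (B.1), and it is the first claim.

For any limit $\sigma$, the measure $V\sigma$ is a probability measure with energy at most $V$. By uniqueness it equals $\sigma_\ell$. Therefore $U^\sigma(s)=1-2a$, which is the second claim. **Q.E.D.**

## REFERENCES

BAI, Z. AND J. SILVERSTEIN (2010): *Spectral Analysis of Large Dimensional Random Matrices*, Springer.

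BAIK, J., G. BEN AROUS, AND S. PÉCHÉ (2005): "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Annals of Probability*, 33, 1643–1697.

BRASCAMP, H. AND E. LIEB (1976): "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *Journal of Functional Analysis*, 22, 366–389.

CANER, M., A. CAPPONI, M. DANIELE, AND M. STOJNIC (2026): "A non-asymptotic class of dense precision matrix estimators: Complexity, signal, and double descent," arXiv:2507.04663.

CANER, M., A. CAPPONI, M. STOJNIC, AND H. DINH: "General linear class of high dimensional estimators for precision matrix estimation," manuscript.

DE CASTRO, Y. AND F. GAMBOA (2012): "Exact reconstruction using Beurling minimal extrapolation," *Journal of Mathematical Analysis and Applications*, 395, 336–354.

EL KAROUI, N. (2008): "Spectrum estimation for large dimensional covariance matrices using random matrix theory," *Annals of Statistics*, 36, 2757–2790.

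FAN, J., Y. LIAO, AND M. MINCHEVA (2013): "Large covariance estimation by thresholding principal orthogonal complements," *Journal of the Royal Statistical Society, Series B*, 75, 603–680.

FAN, J., Y. YAN, AND Y. ZHENG (2024): "When can weak latent factors be statistically inferred?" arXiv:2407.03616.

HONG, S., W. LI, AND G. PAN (2026): "High-dimensional precision matrix quadratic forms: Estimation framework for $p>n$," arXiv:2601.03815.

KONG, W. AND G. VALIANT (2018): "Estimating learnability in the sublinear data regime," arXiv:1805.01626.

LU, J. (2026): "Optimal linear functional estimation for proportionally high-dimensional linear models," arXiv:2610.06875.

MESTRE, X. (2008): "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Transactions on Information Theory*, 54, 5113–5129.

MUIRHEAD, R. (1982): *Aspects of Multivariate Statistical Theory*, Wiley.

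ONATSKI, A. (2012): "Asymptotics of the principal components estimator of large factor models with weakly influential factors," *Journal of Econometrics*, 168, 244–258.

RUDELSON, M. AND R. VERSHYNIN (2013): "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, 18, no. 82.

SAFF, E. AND V. TOTIK (1997): *Logarithmic Potentials with External Fields*, Springer.

VERSHYNIN, R. (2012): "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*, Cambridge University Press.

VERZELEN, N. AND E. GASSIAT (2018): "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, 24, 3683–3710.

WU, Y. AND P. YANG (2020): "Optimal estimation of Gaussian mixtures via denoised method of moments," *Annals of Statistics*, 48, 1981–2007.

ZHU, Y. (2019): "How well can we learn large factor models without assuming strong factors?" arXiv:1910.10382.
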